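# Experimental Design Determines the Hereditary Label Complexity of Agnostic Active Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed to find a nearly best classifier on a given pool in the agnostic setting. Katz-Samuels, Zhang, Jain and Jamieson bounded this number by the squared Gaussian width of an optimal experimental design. General lower bounds for adaptive learners can miss such bounds by the dimension of the class. We close this gap, up to logarithmic factors in the label count and the accuracy, for the *hereditary* label complexity, which is that of the hardest subclass.

The answer is a *trimmed* Gaussian width, in which each classifier may first be altered on a small part of the pool. It never exceeds the untrimmed quantity and can be smaller by a factor of the pool size. A single algorithm with logarithmically many rounds attains it. Conversely, for every pool, class and label distribution, some subclass forces every fully adaptive proper learner to pay it, on an instance whose excess risks are nearly proportional to the original ones. The passage to a subclass cannot be avoided. We also show that polynomially many calls to an empirical risk minimization oracle do not suffice to attain either width.

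## 1 Introduction

An active learner is given a pool of unlabeled examples and pays for each label it requests. The number of labels it needs depends on the pool, the hypothesis class and the unknown labels. A central goal of the theory is to describe this dependence for each instance.

The classical description is the disagreement coefficient (Hanneke, 2014). Katz-Samuels et al. (2021) improved on it by choosing the sampling distribution through experimental design. Their algorithm, ACED, needs about $\gamma^*+\rho^*\log(1/\delta)$ labels, where $\gamma^*$ is a squared Gaussian width and $\rho^*$ is a variance.

That result leaves two questions. The first is whether the width is necessary. Change-of-measure arguments only detect variances, and $\gamma^*/\rho^*$ can be as large as the logarithm of the class size. The known general lower bounds involving the width apply to learners that fix their queries in advance, and adaptivity can beat such learners polynomially in linear bandits (Maiti et al., 2026). The second question is whether the width can be attained with an empirical risk minimization (ERM) oracle. The efficient version of ACED pays an extra term.

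We answer both. The width must first be corrected to account for the boundedness of labels. After this correction it determines, up to logarithms, the adaptive label complexity of the hardest subclass. It cannot be attained with an ERM oracle alone.

### 1.1 Preliminaries

We identify the pool with $[n]$ and the class with a set $\mathcal H\subseteq\{0,1\}^n$. Each query to $i$ returns a fresh $\mathrm{Bern}(\eta_i)$ label, and $\mathrm{err}_\eta(h)$ is the error probability of $h$ averaged over the pool. We recode labels as $\pm1$, with mean vector $\mu=2\eta-1$. Fix a minimizer $h^*$ of the error and put
$$\Delta_h=\mathrm{err}_\eta(h)-\mathrm{err}_\eta(h^*)=\tfrac1n\langle\mu,h^*-h\rangle,\qquad \mathcal H_\xi=\{h\in\mathcal H:\Delta_h\le\xi\}.$$

**Problem.** Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1/10]$. An algorithm is *$(\epsilon,\delta)$-PAC for $\mathcal H$* if, for every $\eta$, it returns $\hat h\in\mathcal H$ with $\Delta_{\hat h}\le\epsilon$ with probability at least $1-\delta$. Its *cost* at $\eta$ is the least $N$ such that it stops within $N$ labels with probability at least $9/10$.

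The expected number of labels is at least a tenth of the cost, so our lower bounds also hold in expectation. We write $\|v\|_\lambda^2=\sum_i v_i^2/\lambda_i$. The vector $\zeta$ is standard Gaussian. The symbols $c,C$ and the constants hidden in $\lesssim$ are universal.

### 1.2 Main contributions

- We define trimmed complexities $\gamma^\circ\le\gamma^*$ and $\rho^\circ\le4\rho^*$, and give an algorithm that needs about $\gamma^\circ+\rho^\circ\log(1/\delta)$ labels (Theorem 1).
- We show that the term $\rho^\circ\log(1/\delta)$ is necessary on every instance, after a constant rescaling (Theorem 2).
- **Our main result** is that $\gamma^\circ$ determines the hereditary label complexity of every instance, against fully adaptive algorithms (Theorem 3). No factor of the VC dimension or of $\log|\mathcal H|$ is lost.
- We give classes with $\gamma^*\lesssim\log^2n$ on which oracle-efficient algorithms need $\sqrt n$ labels (Theorem 4).

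## 2 Trimmed Experimental Design for Active Classification

Suppose that $N$ examples are drawn from a distribution $\lambda$ on the pool. Importance weighting estimates $\langle v,\mu\rangle$ with variance at most $\|v\|_\lambda^2/N$. This leads to the quantities of Katz-Samuels et al. (2021):
$$\rho^*(\epsilon)=\inf_\lambda\max_{h\in\mathcal H}\frac{\|h-h^*\|_\lambda^2}{n^2\max(\Delta_h,\epsilon)^2},\qquad
\gamma^*(\epsilon)=\inf_\lambda\Big(\mathbb E\max_{h\in\mathcal H}\frac{\sum_i(h_i-h_i^*)\zeta_i/\sqrt{\lambda_i}}{n\max(\Delta_h,\epsilon)}\Big)^2 .$$

Both charge heavily for rarely sampled examples. Yet ignoring an example changes an excess risk by at most $1/n$, because $|\mu_i|\le1$. More generally, $h$ can be replaced by any vector close to it in $\ell_1$.

A *$\xi$-trimming* of $\mathcal G\subseteq\mathcal H$ is a family $b=(b_h)_{h\in\mathcal G}$ in $\mathbb R^n$ with $\|h-b_h\|_1\le n\xi/64$. Taking infima over positive distributions $\lambda$ and $\xi$-trimmings $b$, define
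$$\gamma(\mathcal G,\xi)=\inf_{\lambda,b}\frac{\big(\mathbb E\max_{h\in\mathcal G}\sum_ib_{h,i}\zeta_i/\sqrt{\lambda_i}\big)^2}{(n\xi)^2},\qquad
\rho(\mathcal G,\xi)=\inf_{\lambda,b}\max_{h,h'\in\mathcal G}\frac{\|b_h-b_{h'}\|_\lambda^2}{(n\xi)^2}.$$
Both increase with $\mathcal G$ and decrease with $\xi$. The standard bounds on Gaussian maxima give $\rho\lesssim\gamma\lesssim\rho\log|\mathcal G|$. The complexities of the instance are
$$\gamma^\circ(\epsilon)=\sup_{\xi\ge\epsilon}\gamma(\mathcal H_\xi,\xi),\qquad\rho^\circ(\epsilon)=\sup_{\xi\ge\epsilon}\rho(\mathcal H_\xi,\xi).$$

### 2.1 Comparison with the Gaussian Width

**Proposition 1.**

1. $\gamma^\circ(\epsilon)\le\gamma^*(\epsilon)$ and $\rho^\circ(\epsilon)\le4\rho^*(\epsilon)$.
2. There are instances with $\gamma^\circ(\epsilon)\lesssim1$ and $\gamma^*(\epsilon)\gtrsim\rho^*(\epsilon)\gtrsim n$.
3. If $b_h=h$ is imposed in the definition of $\gamma(\mathcal G,\xi)$, the resulting value is at most $C(\gamma(\mathcal G,\xi)+n\log 2n)$.

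By the first part, the comparisons of Katz-Samuels et al. with the disagreement coefficient carry over to $\gamma^\circ$ and $\rho^\circ$. By the third, trimming matters only when the budget is below roughly the pool size. That is the main regime of interest in active learning.

## 3 Fixed Confidence Algorithm

Each round of the algorithm uses the following estimator.

**Lemma 1.** Given $\mathcal G,\xi,\delta$, one can request at most $C\big(\gamma(\mathcal G,\xi)+(1+\rho(\mathcal G,\xi))\log(1/\delta)\big)$ labels non-adaptively and compute numbers $(e_h)_{h\in\mathcal G}$ such that, with probability at least $1-\delta$,
$$|e_h-e_{h'}-(\Delta_h-\Delta_{h'})|\le\xi/4\qquad\text{for all }h,h'\in\mathcal G .$$

> **Algorithm 1: Elimination with trimmed designs.**
>
> Set $\mathcal G\leftarrow\mathcal H$ and $m\leftarrow\lceil\log_2(1/\epsilon)\rceil$.
>
> For $\xi=1,\frac12,\dots,2^{-m+1}$:
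> 1. Apply Lemma 1 to $(\mathcal G,\xi,\delta/m)$.
> 2. Set $\mathcal G\leftarrow\{h\in\mathcal G:e_h\le\min_{h'\in\mathcal G}e_{h'}+\xi/4\}$.
>
> Return any element of $\mathcal G$.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-PAC. With probability at least $1-\delta$, it requests at most
$$Cm\big[\gamma^\circ(\epsilon)+(1+\rho^\circ(\epsilon))\log(m/\delta)\big]$$
labels.

## 4 Lower Bounds for Adaptive Algorithms

We begin with the dependence on $\delta$. Replacing $\mu$ by $\beta\mu$ multiplies every excess risk by $\beta$.

**Theorem 2.** Let $\beta=1/768$. For every $\mathcal H$ and $\mu$, every $(\beta\epsilon,\delta)$-PAC algorithm for $\mathcal H$ has cost at least $c\,\rho^\circ(\epsilon)\log(1/\delta)$ at the mean vector $\beta\mu$.

No such statement holds for $\gamma^\circ$. Let $Q(\mathcal H,\epsilon)$ be the smallest worst-case cost of an $(\epsilon,1/10)$-PAC algorithm.

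**Proposition 2.** For every square $n\ge4$ there is a class with $\gamma(\mathcal H,\beta/\sqrt n)\gtrsim n$ and $Q(\mathcal H,\beta/\sqrt n)\lesssim\beta^{-4}\sqrt n\log n$ for all $\beta\in(0,1]$.

The learner in this example estimates the best error in each part of the class without learning that part. Our main theorem says that any such advantage can be destroyed by deleting hypotheses. Fix a large universal constant $C_0$ and put
$$L=C_0\log(2n/\epsilon),\qquad\kappa=L^{-3}.$$

**Definition.** Let $h^*\in\mathcal H'\subseteq\mathcal H$. We call $\eta'$ a *copy of $\eta$ on $\mathcal H'$* if
$$\big|\mathrm{err}_{\eta'}(h)-\mathrm{err}_{\eta'}(h^*)-\kappa\Delta_h\big|\le\tfrac\kappa4\max(\Delta_h,\epsilon)\qquad\text{for all }h\in\mathcal H'.$$
The *hereditary label complexity* is
$$\mathrm{Her}(\mathcal H,\eta,\epsilon)=\max_{\mathcal H'}\ \inf_{\mathcal A}\ \sup_{\eta'}\ \mathrm{cost}(\mathcal A,\eta'),$$
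where $\mathcal A$ ranges over the $(\kappa\epsilon,1/10)$-PAC algorithms for $\mathcal H'$, and $\eta'$ over the copies of $\eta$ on $\mathcal H'$.

The algorithm may be fully adaptive and computationally unbounded. It may also be designed with knowledge of $\mathcal H'$ and $\eta$.

**Theorem 3.** For every pool, class $\mathcal H$, label distribution $\eta$ and accuracy $\epsilon$,
$$L^{-15}\sup_{\xi\ge\epsilon}\gamma(\mathcal H_\xi,\xi)\ \le\ \mathrm{Her}(\mathcal H,\eta,\epsilon)\ \le\ CL^2\Big(1+\sup_{\xi\ge\epsilon}\gamma(\mathcal H_{2\xi},\kappa\xi)\Big).$$
The upper bound is attained by Algorithm 1, which does not know $\eta$.

Taking $\eta\equiv1/2$ and using Lemma 1 gives a worst-case form.

**Corollary 1.** For every class on every pool,
$$\max_{\mathcal H'\subseteq\mathcal H}Q(\mathcal H',\kappa\epsilon)\ge L^{-15}\gamma(\mathcal H,\epsilon),$$
while every subclass can be learned to accuracy $\epsilon$ from $C(1+\gamma(\mathcal H,\epsilon))$ non-adaptive labels.

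**Main Takeaway:** Consider any label complexity bound that does not grow when hypotheses are deleted and that depends on $\eta$ only through approximate excess risks. Up to logarithmic factors in its value and arguments, it is at least $\gamma^\circ$, whichever proper algorithm it describes.

### 4.1 Discussion of Theorem 3

The usual approach to a lower bound plants one good hypothesis among many. An adaptive learner may defeat this by first locating the region where the labels look unusual and then sampling only there. We prevent this in four stages.

1. A large trimmed width yields $k$ large clusters of hypotheses whose disagreements are spread evenly over a region of the pool.
2. We plant one hypothesis from *every* cluster. The choices are independent, so on average only a $1/k$ fraction of the learner's information concerns a given one.
3. The sum of these signals may disturb the excess risks of unrelated hypotheses. We subtract a posterior sample of the sum, given a noisy observation of it. The difference has Gaussian tails in every fixed direction, and a decoding argument shows that it still correlates with the planted hypotheses.
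4. We retain a sparse random subclass. The learner must then decide whether a planted hypothesis was retained, and it has too little information to do so.

## 5 The Limits of an ERM Oracle

Given weights $w\in\mathbb R_+^n$ and labels $y\in\{0,1\}^n$, an ERM oracle returns some minimizer of $\sum_iw_i\mathbf 1\{h_i\ne y_i\}$ over $\mathcal H$. The oracle-efficient version of ACED has an additional term proportional to $\log|\mathcal H|$. A term of this kind is unavoidable.

**Theorem 4.** Let $\epsilon=1/4$ and $1\le k\le n/256$. There is a distribution over classes, ERM oracles and noiseless realizable labelings with the following properties as $n\to\infty$.

1. Always $\gamma^\circ(\epsilon)\lesssim\log^2n$ and $\log|\mathcal H|\lesssim k\log n+\log^2n$. If $k\le\sqrt n$, then also $\gamma^*(\epsilon)\lesssim\log^2n$.
2. Suppose an algorithm accesses the class only through $n^{(\log n)/4}$ oracle calls and requests at most $k$ labels. Then its output has error at least $1/3$ with probability $1-o(1)$, even if it may lie outside the class.

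## 6 Related Work and Discussion

**Active Classification:** Hanneke (2014) surveys disagreement-based learning. Zhang and Chaudhuri (2014) improved on it by tolerating a small mass of unexamined disagreements, an idea closely related to trimming. Our upper bound combines that idea with the elimination scheme and chaining argument of Katz-Samuels et al. (2021).

Price and Zhou (2023) compete with the best algorithm for a given marginal within a factor $\log|\mathcal H|$, when $\epsilon$ exceeds a constant multiple of the best error rate. Hanneke (2025) determined the leading term of the distribution-free complexity as a function of that rate. These results exploit a small error rate, which copies do not preserve, so they complement Theorem 3.

**Linear and Combinatorial Bandits:** Lower bounds of the form $\rho^*\log(1/\delta)$ are standard for Gaussian rewards (Chen et al., 2017; Fiez et al., 2019). Theorem 2 adapts them to bounded means. Chen et al. also give particular families in which a dimension-dependent overhead is necessary. For general instances, the width was shown to be necessary for non-interactive maximum likelihood (Katz-Samuels et al., 2020) and for fixed designs (Maiti et al., 2026). Proposition 2 is a classification analogue of the adaptivity gap in the latter paper.

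**Techniques:** The hereditary viewpoint is modeled on discrepancy theory (Matoušek et al., 2020). Dividing information among independent components is the direct-sum method of Bar-Yossef et al. (2004). Sampling the subclass is a soft-covering argument (Han and Verdú, 1993), and resembles the construction of properties that are hard to test (Goldreich et al., 1998). Splitting coordinates into groups with uniform sampling rates is familiar from sparsification.

**Limitations:** We do not characterize the label complexity of each individual class, which can be smaller than the hereditary one by Proposition 2 and Corollary 1. Theorem 3 requires proper learners. This is necessary, since a learner for $\mathcal H$ is an improper learner for every subclass. We have not optimized the powers of $L$, and we do not know whether $\kappa$ can be a constant.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** Write $\gamma=\gamma(\mathcal G,\xi)$ and $\rho=\rho(\mathcal G,\xi)$. Choose $(\lambda,b)$ and $(\lambda',b')$ attaining these two infima within an additive $1$. Put $N=C(\gamma+(1+\rho)\log(1/\delta))$ and $t=N(\lambda+\lambda')$. Query each $i$ an independent $\mathrm{Poisson}(t_i)$ number of times. If the total would exceed $4N$, return arbitrary numbers instead. This has probability at most $\delta/2$.

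**Step 1: One direction.** Attach an independent uniform mark in $[0,1]$ to each sample. For any integer $p$, the marks split the samples into $p$ independent blocks. The sum of $pv_IY/t_I$ over the samples $(I,Y)$ of a block has mean $\langle v,\mu\rangle$ and variance $p\|v\|_t^2$. By the inequalities of Chebyshev and Hoeffding, the median of the $p$ sums is within $2\sqrt p\|v\|_t$ of the mean, except with probability $e^{-p/8}$.

**Step 2: Chaining.** The majorizing measure theorem (Talagrand, 2014) gives maps $\pi_j:\mathcal G\to\mathcal G$, equal to the identity for large $j$, such that $\pi_j$ takes at most $2^{2^j}$ values and
$$\max_h\sum_j2^{j/2}\|b_h-b_{\pi_jh}\|_\lambda\lesssim n\xi\sqrt{\gamma+1}.$$
Let $j_0$ be minimal with $2^{j_0}\ge\log(2/\delta)$, and fix $h_0\in\mathcal G$. Up to an $\ell_1$ error of $3n\xi/64$, the vector $h-b'_{h_0}$ equals
$$(b'_{\pi_{j_0}h}-b'_{h_0})+\sum_{j>j_0}(b_{\pi_jh}-b_{\pi_{j-1}h}).$$
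Estimate the inner product of each level-$j$ term with $\mu$ by Step 1, using $p=32\cdot2^j$. There are at most $2^{2^{j+1}}$ such terms, so all the estimates succeed with probability at least $1-\delta/2$. For each $h$, their errors then sum to at most
$$Cn\xi\,\frac{\sqrt{(1+\rho)\log(1/\delta)}+\sqrt{\gamma+1}}{\sqrt N}\le\frac{n\xi}{16},$$
if the constant in $N$ is large enough. We have thus estimated every $\langle h-b'_{h_0},\mu\rangle$ within $n\xi/8$. Let $e_h$ be $-1/n$ times the estimate. ∎

**Proof of Theorem 1.** Suppose that all $m$ applications of the lemma succeed. We claim that $h^*\in\mathcal G\subseteq\mathcal H_\xi$ at the start of each round. This holds for $\xi=1$. In a round, $e_{h^*}\le e_h+\xi/4$ for all $h\in\mathcal G$, so $h^*$ survives. Every survivor has $\Delta_h\le e_h-e_{h^*}+\xi/4\le\xi/2$. This proves the claim and the correctness of the output. Every round has $\xi\ge\epsilon$, so the label bound follows from the monotonicity of $\gamma$ and $\rho$. ∎

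## Appendix B: Proof of Theorem 2

For $\pm1$ variables with means $a,a'\in[-\frac12,\frac12]$, comparison with the $\chi^2$ divergence gives
$$\mathrm{KL}(a\,\|\,a')\le2(a-a')^2.\tag{1}$$

**Lemma 2.** Let $\beta\le1/4$. Suppose that a $(\beta\epsilon,\delta)$-PAC algorithm for $\mathcal H$ has cost at most $N$ at $\beta\mu$. Then there is $t\in\mathbb R_+^n$ with $\sum_it_i\le N$ such that, for all $\xi\ge\epsilon$ and $h\in\mathcal H_\xi$, we can write
$$h-h^*=a+b,\qquad\|a\|_1\le12\beta n\xi,\qquad\|b\|_t^2\le\frac{C(\beta n\xi)^2}{\log(1/\delta)},$$
with $b_i=0$ wherever $t_i=0$.

**Proof.** Halt the algorithm after $N$ labels, and let $t_i$ be its expected number of queries to $i$ at $\beta\mu$. Suppose that $\|s\|_\infty\le1/4$ and $\langle s,h-h^*\rangle>3\beta n\xi$.

Every $\hat h\in\mathcal H$ has $\langle\mu,\hat h-h^*\rangle\le0$. Hence a correct output for $\beta\mu+s$ satisfies
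$$\langle s,\hat h-h^*\rangle\ge\langle s,h-h^*\rangle-2\beta n\xi>\beta n\xi,$$
whereas a correct output for $\beta\mu-s$ satisfies $\langle s,\hat h-h^*\rangle\le\beta n\xi$. No output is correct for both.

So for one of the two alternatives, the event of stopping within $N$ labels with an output that is wrong for it has probability at least $0.45$ at $\beta\mu$. It has probability at most $\delta$ at the alternative. The chain rule, data processing and (1) give $\sum_it_is_i^2>c\log(1/\delta)$.

Thus $\langle s,h-h^*\rangle\le3\beta n\xi$ on the intersection of $\{\|s\|_\infty\le1/4\}$ and $\{\sum_it_is_i^2\le c\log(1/\delta)\}$. The support function of this intersection is the infimal convolution of the two support functions. Therefore $h-h^*=a+b$ with
$$\tfrac14\|a\|_1+\sqrt{c\log(1/\delta)}\,\|b\|_t\le3\beta n\xi.\qquad∎$$

For $\beta=1/768$, the vectors $b_h=h^*+b$ form a $\xi$-trimming. Designs approaching the normalization of $t$ give $\rho(\mathcal H_\xi,\xi)\lesssim N/\log(1/\delta)$. This proves Theorem 2. ∎

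## Appendix C: Proof of Theorem 3

For the upper bound, let $\eta'$ be a copy on $\mathcal H'$ and let $\xi\ge\epsilon$. If $h\in\mathcal H'$ has excess risk at most $\kappa\xi$ under $\eta'$, then $\Delta_h-\frac14\max(\Delta_h,\epsilon)\le\xi$, so $h\in\mathcal H_{2\xi}$. Now apply Theorem 1 and $\rho\lesssim\gamma$.

The rest of this appendix proves the lower bound. The constants $c,C$ do not depend on $C_0$. By taking $C_0$ large, we may absorb any of them into one factor of $L$, and make $e^{-L/2}$ smaller than any fixed power of $1/(nL)$.

We use three standard facts about mutual information.

- **(I1)** If $U_1,\dots,U_k$ are independent, then $\sum_jI(U_j;V)\le I(U_1,\dots,U_k;V)$.
- **(I2)** If $V_1,\dots,V_p$ are independent given $U$, then $I(U;V_1,\dots,V_p)\le\sum_lI(U;V_l)$.
- **(I3)** $I(U;V)\le\mathbb E\,\mathrm{KL}(P_{V|U}\|P')$ for every fixed distribution $P'$.

### C.1 A combinatorial bound on the width

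For $\xi=2^j\epsilon$ with $0\le j\le\lceil\log_2(1/\epsilon)\rceil$, the *shell of scale $\xi$* is
$$\mathcal G=\{h^*\}\cup\{h\in\mathcal H:\xi/2<\max(\Delta_h,\epsilon)\le\xi\}.$$
For a shell, put $D=n\xi/L$. Let $\mathrm{dist}_S$ be the Hamming distance on $S\subseteq[n]$. An *$r$-packing on $S$* is a subset of $\mathcal G$ with pairwise distances $\mathrm{dist}_S>r$. Let $P(S,r)$ be the largest size of one, and define
$$\varphi(S)=\sup_{r\ge D}\frac{r\log P(S,r)}{D^2},\qquad T=\max_{S\ne\emptyset}\ |S|\min_{S'\subseteq S,\ |S'|\ge|S|/2}\varphi(S').$$

**Lemma 3.** Some shell has $T\ge\gamma^\circ(\epsilon)/L^5$.

**Proof.** Fix a shell. Repeatedly applying the definition of $T$ to the remaining coordinates partitions $[n]$ into $p\le1+\log_2n$ sets $S_l$ with $|S_l|\varphi(S_l)\le T$.

On each $S_l$, take a maximal $D$-packing containing $h^*$, and let $b_h$ agree on $S_l$ with an element of the packing nearest to $h$. Then $b_{h^*}=h^*$ and $\|h-b_h\|_1\le pD\le n\xi/128$.

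Put $D'=\max(D,1/2)$. The restrictions of the $b_h$ to $S_l$ form a set of log-cardinality at most $\varphi(S_l)D^2/D'$. Its log-covering number at Euclidean radius $y\ge\sqrt{D'}$ is at most $\varphi(S_l)D^2/y^2$. Dudley's entropy integral bounds its Gaussian width by $CD\sqrt{\varphi(S_l)}\log2n$. With $\lambda_i=1/(p|S_l|)$ on $S_l$, we obtain
$$\mathbb E\max_{h\in\mathcal G}\sum_i(b_{h,i}-h_i^*)\zeta_i/\sqrt{\lambda_i}\ \le\ Cp^{3/2}D\sqrt T\log2n\ \le\ CL^{3/2}n\xi\sqrt T .$$

Now let $\xi'\ge\epsilon$. The shells of scale at most $2\xi'$ cover $\mathcal H_{\xi'}$, their scales sum to at most $4\xi'$, and their trimmings are $\xi'$-trimmings. Averaging their designs multiplies each width by at most $\sqrt L$, by the Sudakov–Fernique inequality. The maxima are nonnegative, so the maximum over the union is at most their sum. Hence $\gamma(\mathcal H_{\xi'},\xi')\le CL^4\max T$, where the maximum is over shells. ∎

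Fix this shell. We may assume $T>0$. Put $N=T/L^{10}$, and **suppose for contradiction that $\mathrm{Her}(\mathcal H,\eta,\epsilon)<N$.**

### C.2 Evenly spread clusters

Let $S$ attain the maximum defining $T$, and put $\tau=T/|S|$. Then
$$\varphi(U)\ge\tau\qquad\text{whenever }U\subseteq S\text{ and }|U|\ge|S|/2.\tag{2}$$

**Step 1: Choose a regular region.** Apply the definition of $T$ to $S$ and then to what remains, as long as more than $|S|/8$ coordinates remain. This gives at most three disjoint sets $S_l\subseteq S$ with $\varphi(S_l)\le8\tau$, covering at least $7|S|/8$ coordinates.

The mean vector $\kappa\mu$ is a copy on $\mathcal H$ itself. By our supposition, Lemma 2 applies with $\beta=\kappa$ and $\delta=1/10$, and gives a vector $t$. Let
$$W=\Big\{i\in\bigcup_lS_l:t_i\le8N/|S|\Big\},\qquad R=\max_{h\in\mathcal G}\mathrm{dist}_W(h,h^*).$$
Then $|W|\ge3|S|/4$.

At each coordinate where $h$ and $h^*$ differ, the decomposition in Lemma 2 has $|a_i|\ge1/2$ or $|b_i|\ge1/2$. Since $\kappa n\xi=D/L^2$,
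$$\mathrm{dist}_W(h,h^*)\le2\|a\|_1+\frac{32N}{|S|}\|b\|_t^2\le\frac{24D}{L^2}+\frac{C\tau D^2}{L^{14}}.$$
By (2), two elements of $\mathcal G$ are more than $D$ apart on $W$, so $R>D/2$. The first term is therefore at most $R/2$, and
$$D/2<R\le\tau D^2/L^{13}.\tag{3}$$

**Step 2: Find one cluster.** Let $K=1152$. We claim that for every $U\subseteq W$ with $|U|\ge|S|/2$, there are a power of two $r\ge D/2$ and a set $\mathcal C\subseteq\mathcal G$ such that, for all distinct $h,h'\in\mathcal C$,
$$\log|\mathcal C|\ge\frac{\tau D^2}{8r},\qquad\mathrm{dist}_U(h,h')>r,\qquad\mathrm{dist}_W(h,h')\le Kr.\tag{4}$$

By (2), for some $r_0\ge D$ there is an $r_0$-packing on $U$ of log-size at least $\tau D^2/(2r_0)$. On each $S_l$, a maximal $96r_0$-packing has log-size at most $\tau D^2/(12r_0)$. Grouping hypotheses by their nearest points in these latter packings splits $\mathcal G$ into at most $\exp(\tau D^2/(4r_0))$ cells. Each cell has diameter at most $576r_0$ on $W$.

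One cell contains at least $\exp(\tau D^2/(4r_0))$ points of the first packing. Let $\mathcal C$ consist of these points, and take $r\in(r_0/2,r_0]$. This proves (4). Since $|\mathcal C|\ge2$, we also have $1/K\le r\le2R$.

**Step 3: Find many clusters.** Give every coordinate of $W$ charge zero. At stage $j$, let $U_j$ be the set of coordinates with charge less than one. Stop if $|U_j|<|S|/2$. Otherwise, take $\mathcal C_j$ and $r_j$ from Step 2 for $U_j$, and fix a center $f_j\in\mathcal C_j$. With $h_j$ uniform on $\mathcal C_j$, add $\mathbb P(h_{j,i}\ne f_{j,i})$ to the charge of each $i\in U_j$.

No charge exceeds two. Stage $j$ adds a total between $1/2$ and $Kr_j$. So the process stops within $4n$ stages, and at that point $\sum_jKr_j\ge|S|/4$. The radii take $O(\log2n)$ values. Retaining the best one, we obtain $k\le4n$ clusters with a common radius $r$ such that
$$kr\ge|S|/L,\qquad\log|\mathcal C_j|\ge d:=\frac{\tau D^2}{8r}\ge L^{12}.\tag{5}$$
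The last inequality uses (3) and $r\le2R$.

Number these clusters $1,\dots,k$, and define
$$F=\Big\{i\in W:\sum_{j\le k}\mathbb P(h_{j,i}\ne f_{j,i})\le200K\Big\}.$$
These sums total at most $Kkr$ over $W$, so $|W\setminus F|\le kr/200$. As charges are at most two,
$$\frac1k\sum_j\mathbb E\,\mathrm{dist}_{U_j\setminus F}(h_j,f_j)\le r/100.\tag{6}$$

### C.3 The hidden signal

**Step 4: Superpose the clusters.** Let $\omega_j=(h_j,\sigma_j)$ be independent, each uniform on $\mathcal C_j\times\{\pm1\}$. Put
$$s_j=\sigma_j(h_j-f_j)\mathbf 1_F,\qquad X=\sum_js_j .$$
Then $\mathbb E\|X\|_2^2\le Kkr$. The definition of $F$ gives $\mathbb Ee^{|X_i|}\le e^{400K}$, and hence
$$\mathbb P(\|X\|_\infty>L)\le e^{-L/2}.\tag{7}$$

Let $q=d/(rL^4)$ and $Z=X+\zeta/\sqrt q$. Draw $X'$ from the conditional law of $X$ given $Z$, independently of everything else given $Z$. Set
$$Y=X-X'.$$
Both $Z-X$ and $Z-X'$ have the law of $\zeta/\sqrt q$, and $Y$ is supported on $F$. Therefore, for every fixed $v$ and $x>0$,
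$$\mathbb P(|\langle Y,v\rangle|>x)\le4\exp\Big(-\frac{qx^2}{8\|v\mathbf 1_F\|_2^2}\Big).\tag{8}$$

**Step 5: Show that the signal survives.** Let $\hat X=\mathbb E[X|Z]$ and $c_1=10^{-4}$. We claim that
$$\mathbb E\langle Y,X\rangle=\mathbb E\|X-\hat X\|_2^2\ge c_1kr.\tag{9}$$
The equality follows from conditional independence. Suppose that the inequality fails.

Let $\tilde X(Z)$ be $\hat X$ with its coordinates clipped to $[-L,L]$. Clipping is a contraction, $\|X\|_\infty\le4n$ and $kr\ge1/K$. So (7) gives $\mathbb E\|X-\tilde X\|_2^2\le3c_1kr$.

Put $m_j=\mathbb E[\tilde X|\omega_j]$. By sign symmetry, $X-\tilde X$ has mean zero. Its conditional expectations $s_j-m_j$ given the independent variables $\omega_j$ are therefore orthogonal. Bessel's inequality yields
$$\frac1k\sum_j\mathbb E\|s_j-m_j\|_2^2\le3c_1r.\tag{10}$$

Given $\omega_j$, draw $p=\lceil L^3\rceil$ conditionally independent copies $Z^1,\dots,Z^p$ of $Z$. We decode $h_j$ from them. By Hoeffding's inequality, the average of the $\tilde X(Z^l)$ is within $1/4$ of $m_j$ in every coordinate with probability at least $0.99$. On that event, rounding the average recovers $s_j$ outside at most $16\|s_j-m_j\|_2^2$ coordinates.

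Flip $f_j$ on the support of the rounded vector. On $U_j$, the result differs from $h_j$ in at most
$$16\|s_j-m_j\|_2^2+\mathrm{dist}_{U_j\setminus F}(h_j,f_j)$$
places. By (6) and (10), this quantity has mean at most $r/50$ when $j$ is uniform. It is thus below $r/2$ with probability at least $0.96$. By (4), the nearest element of $\mathcal C_j$ is then $h_j$.

The decoder succeeds with average probability at least $0.95$. Fano's inequality gives
$$\frac1k\sum_jI(\omega_j;Z^1,\dots,Z^p)\ge0.95d-1 .$$
By (I2), (I1) and (I3), the left side is at most
$$\frac pk\cdot\frac q2\,\mathbb E\|X\|_2^2\le Kd/L .$$
These bounds are incompatible because $d\ge L^{12}$. This proves (9).

**Step 6: Define the planted distribution.** Let $J$ be independent and uniform on $[k]$, and put $x=c_1r/100$. By (9), $\mathbb E\langle Y,s_J\rangle\ge100x$. Also $|\langle Y,s_J\rangle|\le Kr\|Y\|_\infty$.

By (7) and $\|Y\|_\infty\le8n$, the event $\|Y\|_\infty>2L$ contributes at most $x$ to this expectation. Consequently
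$$\mathbb P\big(\langle Y,s_J\rangle\ge50x,\ \|Y\|_\infty\le2L\big)\ge c/L .$$
Negating all the signs, $Z$ and $X'$ preserves the joint law and this event. So half of its probability comes from $\sigma_J=1$.

By (8) and (3), for each $j$,
$$\mathbb P(|\langle Y,f_j-h^*\rangle|>x)\le4\exp\Big(-\frac{c\tau D^2}{L^4R}\Big)\le4e^{-cL^9}.$$
Hence the event
$$E=\Big\{\sigma_J=1,\ \ \langle Y,s_J\rangle\ge50x,\ \ \|Y\|_\infty\le2L,\ \ \max_j|\langle Y,f_j-h^*\rangle|\le x\Big\}$$
has probability at least $L^{-2}$.

Define
$$A=\frac{\kappa n\xi}{16}=\frac D{16L^2},\qquad\alpha=\frac Ax,\qquad u=\frac d{L^6}\ge L^6 .$$
Let $\theta=\alpha Y$ if $\|Y\|_\infty\le2L$, and $\theta=0$ otherwise. Since $r\ge D/2$, we have $\|\theta\|_\infty\le2L\alpha\le1/4$. Thus $\kappa\mu+\theta$ is a mean vector in $[-\frac12,\frac12]^n$.

Let $\mathbb Q$ be the law of $(\theta,h):=(\theta,h_J)$ conditioned on $E$. It has three properties.

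**(P1)** *Almost surely, $\langle\theta,h-h^*\rangle\ge49A$.*

This is immediate from the definition of $E$.

**(P2)** *For each fixed $g\in\bigcup_j\mathcal C_j$, we have $\mathbb Q(|\langle\theta,g-h^*\rangle|>2A)\le e^{-4u}$.*

For $g\in\mathcal C_j$, on $E$ this event requires $|\langle Y,g-f_j\rangle|>x$. By (8) and (4), its conditional probability is at most $4L^2e^{-cd/L^4}\le e^{-4u}$.

**(P3)** *Run any adaptive strategy with at most $N'=T/L^8$ queries at $\kappa\mu+\theta$. Its transcript $\Pi$, including its internal randomness, satisfies $I_{\mathbb Q}(h;\Pi)+1\le u/100$.*

To see this, first work without conditioning on $E$. Comparing with the transcript at $\kappa\mu$, (1) and (I3) give $I(\theta;\Pi)\le8N'L^2\alpha^2$. The index $J$ is independent of $(\omega_1,\dots,\omega_k,\Pi)$. So by (I1), data processing and (5),
$$I(h_J;\Pi)\le\frac{8N'L^2\alpha^2}k\le\frac{CN'D^2}{L^2kr^2}\le\frac{CN'D^2}{Lr|S|}\le\frac{Cd}{L^9}.$$
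Finally,
$$\mathbb P(E)\,I_{\mathbb Q}(h;\Pi)\le I(h_J;\Pi\,|\,\mathbf 1_E)\le I(h_J;\Pi)+1 .$$
Thus $I_{\mathbb Q}(h;\Pi)\le Cu/L+L^2$, which proves (P3).

### C.4 The subclass

**Step 7: Sample the subclass.** The learner will know the subclass, so our choice must work against all strategies at once.

Summarize a transcript by the vector $z$ that counts the positive and negative labels at each example. The likelihood of the transcript is a function $\ell_z(\theta)>0$ times a factor that does not depend on $\theta$. Hence the likelihood ratio
$$\Lambda_z(g)=\frac{\mathbb E_{\mathbb Q}[\ell_z(\theta)\,|\,h=g]}{\mathbb E_{\mathbb Q}\,\ell_z(\theta)}$$
does not depend on the strategy. There are at most $(N'+1)^{2n}\le e^{2nL}$ vectors $z$, because $T\le n^3/D^2$.

Draw $g_1,\dots,g_M$ independently from the $\mathbb Q$-law of $h$, where $M=\lceil e^{3u}\rceil$. By Hoeffding's inequality, the statement
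$$\frac1M\sum_l\min(\Lambda_z(g_l),e^u)\ge\mathbb E_{\mathbb Q}\min(\Lambda_z(h),e^u)-0.01\qquad\text{for all }z\tag{11}$$
fails with probability at most $e^{2nL}\exp(-2\cdot10^{-4}e^u)<1$. Fix a sample satisfying (11), and let
$$\mathcal H'=\{h^*,g_1,\dots,g_M\}.$$

Consider any strategy with at most $N'$ queries. Let $P_0$ be the law of its transcript when $\theta$ has its $\mathbb Q$-marginal. Let $P_1$ be the law when $l$ is uniform on $[M]$ and $\theta\sim\mathbb Q(\cdot\,|\,h=g_l)$. By (11) and $\mathbb E_{\mathbb Q}\Lambda_z(h)=1$,
$$\frac{dP_1}{dP_0}=\frac1M\sum_l\Lambda_z(g_l)\ge0.99-\mathbb E_{\mathbb Q}\big[\Lambda_z(h)\mathbf 1\{\Lambda_z(h)>e^u\}\big].$$

The $P_0$-expectation of the last term is the probability that $\log\Lambda_z(h)>u$ under the joint law of $(h,\Pi)$. Under that law, $\log\Lambda_z(h)$ has mean $I_{\mathbb Q}(h;\Pi)$. Its negative part has mean at most $1$, since $y\log(1/y)\le1$. Markov's inequality and (P3) give
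$$\mathrm{TV}(P_0,P_1)\le0.01+\frac{I_{\mathbb Q}(h;\Pi)+1}u\le0.02.\tag{12}$$

**Step 8: Derive the contradiction.** Call $\theta$ *quiet* if $|\langle\theta,g_l-h^*\rangle|\le2A$ for all $l$. By (P2), $\theta$ is quiet with $\mathbb Q$-probability at least $0.99$.

Every $g\ne h^*$ in the shell satisfies $2A=\kappa n\xi/8\le\frac{\kappa n}4\max(\Delta_g,\epsilon)$. So for quiet $\theta$, the mean vector $\kappa\mu+\theta$ is a copy of $\eta$ on $\mathcal H'$. By our supposition, some $(\kappa\epsilon,1/10)$-PAC algorithm $\mathcal A$ for $\mathcal H'$ has cost below $N$ on all these copies.

Run $\mathcal A$ for at most $N$ labels. If it returns $\hat h$, estimate $\langle\theta,\hat h-h^*\rangle$ by sampling uniformly from the at most $R$ coordinates of $F$ where $\hat h$ and $h^*$ differ, subtracting the known means $\kappa\mu_i$. By Chebyshev's inequality, $\lceil16R^2/A^2\rceil$ labels give error at most $5A$ with probability at least $0.99$. By (3) and $R\le|S|$, this is at most $CT/L^9$ labels. The whole strategy thus uses at most $N'$ labels.

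Let $B$ be the event that $\mathcal A$ stops in time and the estimate is at most $10A$. Considering quiet $\theta$ gives
$$P_0(B)\ge1-0.01-0.1-0.01=0.88 .$$

Under $P_1$, property (P1) and $\kappa n\Delta_{g_l}\le16A$ give $\langle\kappa\mu+\theta,g_l-h^*\rangle\ge33A$. Since $\kappa n\epsilon\le16A$, every correct output satisfies
$$\langle\theta,\hat h-h^*\rangle\ge\langle\kappa\mu+\theta,\hat h-h^*\rangle\ge17A .$$
Hence $P_1(B)\le0.1+0.01$, which contradicts (12).

We conclude that $\mathrm{Her}(\mathcal H,\eta,\epsilon)\ge T/L^{10}\ge\gamma^\circ(\epsilon)/L^{15}$. ∎

## Appendix D: Proofs of the Propositions

**Proof of Proposition 1.** For part 1, take $b_h=h$ and note that $\max(\Delta_h,\epsilon)\le\xi$ on $\mathcal H_\xi$. For $\gamma$, center the process at $h^*$, so that its maximum is nonnegative. For $\rho$, use the triangle inequality.

For part 2, let $n$ be large, $|B|=256$, $\epsilon=64/n$ and $\eta\equiv1/2$. Let $\mathcal H$ consist of $h^*=0$ and the indicators of $B\cup\{j\}$ for $j\notin B$. Every design has $\lambda_j\le1/(n-256)$ for some such $j$, so $\rho^*\gtrsim n$. Restricting the Gaussian maximum to two hypotheses gives $\gamma^*\gtrsim\rho^*$. Trimming each nonzero hypothesis to $\mathbf 1_B$ and putting half of the design uniformly on $B$ gives $\gamma^\circ\lesssim1$.

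For part 3, mix the design equally with the uniform distribution. The residuals $h-b_h$ then contribute at most $(n\xi/64)\sqrt{2n}\,\mathbb E\|\zeta\|_\infty$ to the width. ∎

**Proof of Proposition 2.** Split the pool into $m=\sqrt n$ blocks of size $m$. Let $\mathcal H$ contain the indicator of every set that lies within one block.

**Step 1: Bound the width.** Every design gives some block mass at most $1/m$. That block contains a set $B$ of at least $m/2$ examples with $\lambda_i\le2/n$. By Sudakov–Fernique and the comparison of Gaussian with Rademacher averages, the width of any $(\beta/m)$-trimming is at least
$$c\sqrt n\ \mathbb E\max_h\sum_{i\in B}\sigma_ib_{h,i}\ \ge\ c\sqrt n\Big(\frac{|B|}2-\frac m{64}\Big),$$
where the $\sigma_i$ are uniform signs. Hence $\gamma(\mathcal H,\beta/m)\gtrsim n$.

**Step 2: Give an adaptive algorithm.** The best value of $\langle\mu,h\rangle$ within a block is the sum of the $(\mu_i)_+$ over it. In each block, sample $C\beta^{-2}\log n$ examples, label each one $C\beta^{-2}$ times, and average the positive parts of the empirical means. The bias is at most $\beta/16$. By Hoeffding's inequality, all block values are estimated within $\beta m/8$ with probability at least $0.95$.

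Choose the block with the largest estimate. Label each of its examples $C\beta^{-2}$ times, and return the set of those with positive empirical mean. The expected loss relative to the value of that block is at most $\beta m/100$. By Markov's inequality, the total loss is at most $\beta m$ with probability at least $0.9$. This is an excess risk of at most $\beta/\sqrt n$. ∎

## Appendix E: Proof of Theorem 4

**Step 1: Define the instance.** Let $M=\lceil e^{\log^2n}\rceil$, and draw $g_0,\dots,g_M$ independently and uniformly from $\{0,1\}^n$. Let $\mathcal H^-$ be the union of the Hamming balls of radius $k$ around $g_1,\dots,g_M$. Put $\mathcal H=\mathcal H^-\cup\{g_0\}$ and $\eta=g_0$. The oracle uses a fixed rule for minimizing over $\mathcal H^-$, and returns $g_0$ only when it is strictly better.

Use the uniform design. Trimming each ball to its center gives $\gamma^\circ\lesssim\log M$. The untrimmed class has Gaussian width at most $C(\sqrt{n\log M}+k\sqrt{\log n})$, so $\gamma^*\lesssim\log M+k^2(\log n)/n$. The bound on $\log|\mathcal H|$ is immediate.

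**Step 2: Control all oracle queries.** For a query $(w,y)$, let $\psi(g)$ be the least loss in the ball of radius $k$ around $g$. It is the total weight of the disagreements between $g$ and $y$, omitting the $k$ heaviest.

Once $y$ and the order of the weights are fixed, $\psi(g)$ is linear in $w$. Counting the faces of an arrangement of $2^n$ hyperplanes in $\mathbb R^{n+1}$ shows that there are only $2^{O(n^2)}$ sets of the form $\{g:\psi(g)<a\}$.

A set of density greater than $M^{-1/2}$ misses all of $g_1,\dots,g_M$ with probability at most $e^{-\sqrt M}$. So with probability $1-o(1)$, simultaneously for all queries, the set $\{g:\psi(g)<\min_{l\ge1}\psi(g_l)\}$ has density at most $M^{-1/2}$. Fix such $g_1,\dots,g_M$.

**Step 3: Simulate the algorithm.** Run it with the oracle for $\mathcal H^-$. Given the history, the unread coordinates of $g_0$ are uniform. At an oracle call, resample the at most $k$ coordinates already read, obtaining a conditionally uniform vector $\tilde g$.

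The ball around $\tilde g$ contains $g_0$, so the loss of $g_0$ is at least $\psi(\tilde g)$. Hence the true oracle would answer differently with probability at most $M^{-1/2}$. Over at most $M^{1/4}$ calls, the simulated and true runs coincide with probability $1-o(1)$.

The simulated output is independent of the at least $n-k$ unread labels. By Hoeffding's inequality, its error is at least $1/3$ with probability $1-o(1)$. ∎
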